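# The Least Excess Error of Distributed Stochastic Approximation with Noise-Independent Convex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical processors run a scalar stochastic approximation with a common gain $\epsilon$ and i.i.d. noise, and form convex combinations of the states which they receive. We ask how close weights that are independent of the noise can bring the long run mean square error to that of the centralized algorithm. For a smooth, strongly monotone mean field, the relative excess error equals a functional of the weights, up to $O(\epsilon)$. We find the order of the infimum of this functional on every fixed network whose link patterns are i.i.d. in time and jointly strongly connected. For i.i.d. weights the order is $\epsilon^{1/(2-2^{-\kappa})}$, where $\kappa$ is a combinatorial depth of the network. All of the exponents $1,\,2/3,\,4/7,\,8/15,\dots$ occur, as does their limit $1/2$. If the weights can depend on the past of the links, the order is $\epsilon$ for $\kappa=0$ and $\epsilon^{2/3}$ otherwise. One counter per incoming link attains the latter order, and complete feedback on past deliveries cannot improve it. Exact constants are obtained for two processors with lossy links, for uniform random broadcast, and for arbitrary schedules with one transmitter at a time.

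## 1. Introduction

In [1], Kushner and Yin developed the small gain theory of the distributed stochastic approximation of Tsitsiklis [2]. For $q$ identical scalar processors, they found that the asymptotic variance exceeds that of the centralized algorithm by the factor $q\sum_iE\phi_i^2$, where $\phi$ is a row of the limit of the products of the weight matrices [1, (6.18)]. Their Section 7 shows by examples that this factor is near one when messages get little weight, but that communication then acts slowly. They suggest that there is a trade-off between the two effects, and that prompt replies to messages are advantageous.

We determine this trade-off. At a positive gain $\epsilon$, both effects contribute to the mean square error, and we minimize their sum. The lower bounds apply to entire classes of weight rules, which may depend on $\epsilon$ and on the law of the network. Each bound is matched by a construction.

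The closest earlier work analyzes given rules. Fagnani and Zampieri [3] treat averaging with lost packets. Frasca and Hendrickx [4] bound the deviation from the true average for i.i.d. matrices which are doubly stochastic in the mean. For asymmetric gossip, their bound is proportional to the weight when that is small. They point to the trade-off between speed and accuracy, and to correlations among updates, as subjects for further study. Morral, Bianchi and Fort [5] compute the extra asymptotic covariance caused by matrices which are not doubly stochastic. Gerencsér and Hendrickx [6] compare numerically the speeds of two protocols at equal accuracy. We know of no earlier determination of the best trade-off on a general network, with or without memory.

Methods which exchange auxiliary variables and correct the states, such as [7], [8], [9], can remove the averaging error. They do not have the form studied in [1], and our lower bounds do not apply to them.

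Several ideas are borrowed. The last step in the proof of Theorem 3.1 is a version of the argument in [4]. The repeated square roots in that theorem are analogous to those in Sturm's error bounds for linear matrix inequalities [10]. The counters of Section 4 are a form of error feedback, as in sigma-delta modulation. Missed rounds are compensated by enlarged local updates in [11], and losses are compensated by modified link weights in [12].

Section 2 reduces the error to a functional of the weights. Section 3 treats i.i.d. weights, and Section 4 treats weights with memory. Exact constants are derived in Section 5, and Section 6 returns to the variance ratio of [1]. A moment calculation is left to the Appendix.

**The basic algorithm.** There are $q\ge2$ processors with scalar states $X_n^i$, and $X_0$ is not random. The algorithm and its centralized counterpart are

$$X^i_{n+1}=\sum_jA_n(i,j)X_n^j+\epsilon\, b(X_n^i,\xi_n^i),\tag{1.1}$$

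$$Z_{n+1}=Z_n+\frac\epsilon q\sum_i b(Z_n,\xi_n^i),\qquad Z_0=0.\tag{1.2}$$

We use the following conditions.

**(C1.1)** The $\xi_n^i$ are i.i.d., and $b(x,\xi)=g(x)+\zeta(x,\xi)$ with $E\zeta(x,\xi)=0$. We have $g(0)=0$, $g'(0)=-1$ and $-M\le g'\le-\mu<0$, and $g'',g'''$ are bounded. Also $E\zeta^4(x,\xi)\le C(1+x^4)$, and $\sigma^2(x)=E\zeta^2(x,\xi)$ has a bounded second derivative, with $\sigma^2(0)>0$.

**(C1.2)** The $A_n$ are stochastic matrices with diagonal entries at least $M\epsilon$, and $\{A_n\}$ is independent of $\{\xi_n^i\}$.

The location of the root and the slope there are only normalizations. It is convenient to work with the stochastic matrices

$$P_n=(A_n-\epsilon I)/(1-\epsilon).$$

Their off-diagonal entries $w_{ij}(n)$ will be called the *weights*. In all our constructions the diagonal of $P_n$ is at least $1/2$, so the diagonal condition in (C1.2) holds for small $\epsilon$.

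Throughout, $\epsilon\le1/2$. The symbols $c,C$ denote positive constants which may depend on the fixed model, but not on $\epsilon$. In lower bounds they do not depend on the rule either.

## 2. Preliminary Estimates

Let $|\cdot|$ be the Euclidean or Frobenius norm, let $e_i$ be the unit vectors, and let a prime on a vector or matrix denote transpose. Set

$$J=\mathbf 1\mathbf 1'/q,\qquad \rho=(1-\epsilon)^2,\qquad h=1-\rho,\qquad \Phi_{n,l}=P_{n+l-1}\cdots P_n,\qquad \Phi_{n,0}=I.$$

The weights need not be stationary. For a sequence $Y_n$ with bounded means, let $\langle Y_n\rangle$ be the limit of $N^{-1}\sum_{n<N}EY_n$ along a free ultrafilter, and put $\|Y\|=\langle|Y_n|^2\rangle^{1/2}$. This average is linear, positive and shift invariant. No estimate depends on the choice of ultrafilter, so the lower bounds on the error apply to the lower limit of its time averages.

Define

$$\Delta=\frac hq\sum_{l\ge0}\rho^l\langle|\mathbf 1'\Phi_{n,l}-\mathbf 1'|^2\rangle,\qquad T=\frac1{q-1}\sum_{l\ge0}\rho^l\langle|(I-J)\Phi_{n,l}|^2\rangle,$$

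$$\mathcal E=\Delta+h(q-1)T.\tag{2.1}$$

Thus $\Delta$ measures how unequally the observations are weighted, and $T$ is a mixing time. Since $T\ge1$ and $h\ge\epsilon$,

$$\mathcal E\ge\Delta+\epsilon T\ge\Delta+\epsilon.\tag{2.2}$$

**Lemma 2.1.** *Assume* (C1.1) *and* (C1.2). *As $\epsilon\to0$, uniformly in the weights,*

$$\frac{\langle|X_n|^2/q\rangle}{\langle Z_n^2\rangle}=1+\mathcal E+O(\epsilon).$$

*The term $O(\epsilon)$ is absent if $b(x,\xi)=-x+\xi$.*

The proof is in the Appendix. From now on we study $\mathcal E$. Define the row vectors

$$d_n=\mathbf 1'(P_n-I)=\sum_{i\ne j}w_{ij}(n)(e_j-e_i)',\qquad z_n=h\sum_{l\ge0}\rho^l(\mathbf 1'\Phi_{n,l}-\mathbf 1').$$

We call $d_n$ the *imbalance*. The identity $\Phi_{n,l}=\Phi_{n+1,l-1}P_n$ and Jensen's inequality give

$$z_n/\rho=d_n+z_{n+1}P_n,\tag{2.3}$$

$$\|z\|^2\le q\Delta,\qquad \|d\|\le C\|z\|.\tag{2.4}$$

For a partition $\Pi$ of the processors, let $f_n^\Pi$ be the sum of the $w_{ij}(n)$ with $i$ and $j$ in different blocks.

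**Lemma 2.2.** *If $\Pi$ has at least two blocks, then $T\ge c/(\langle f_n^\Pi\rangle+\epsilon)$.*

**Proof.** Let $x$ be the indicator vector of a block. Then $|(P_k-I)x|_\infty\le f_k^\Pi$. Stochastic matrices do not increase the sup norm, so telescoping gives $|\Phi_{n,l}x-x|_\infty\le\sum_{k=n}^{n+l-1}f_k^\Pi$. Comparing a coordinate inside the block with one outside, we get

$$\sqrt2\,|(I-J)\Phi_{n,l}x|\ge1-2\sum_{k=n}^{n+l-1}f_k^\Pi.$$

For $0\le l\le[4(\langle f^\Pi_n\rangle+\epsilon)]^{-1}$, the average of the right side is at least $1/2$, and $\rho^l\ge1/2$. Each such $l$ contributes at least $c$ to $T$. Q.E.D.

## 3. Weights Without Memory: The Depth of a Network

**Assumptions and definitions.** The network is described as follows.

**(C3.1)** The network states $\omega_n$, $n\in\mathbb Z$, are i.i.d. and independent of the noise. They take finitely many values, each with positive probability. The state determines who hears whom, and it determines a *signal* for each processor. This signal reveals at least whom that processor hears. The directed graph $G$ of all pairs $(i,j)$, $i\ne j$, such that $i$ hears $j$ in some state is strongly connected.

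A *table* $w$ assigns a number $w_{ij}\ge0$ to each processor $i$, each value of its signal, and each $j$ which it then hears. In a given state, $w_{ij}=0$ if $i$ does not hear $j$. The tables form the nonnegative orthant of a Euclidean space. A table and a state determine an imbalance $d(w)$ and a crossing weight $f^\Pi(w)$, both linear in $w$.

A *rule* selects at each time $n$ a table with row sums at most one. The weights are its values at $\omega_n$. Rules may use a common random seed, independent of the network and the noise. Let $\mathcal F_n$ be generated by the seed and $\{\omega_k,k<n\}$. We distinguish three increasing classes.

- A rule is *memoryless* if its tables are i.i.d. and depend only on the seed. A constant table is an example.
- It is *unacknowledged* if the part of the table used by processor $i$ depends only on $n$, the seed and the past signals of $i$.
- It is *causal* if the table at time $n$ is $\mathcal F_n$-measurable. This allows complete feedback on all past deliveries.

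Call a table *$\Pi$-balanced* if $d(w)1_S=0$ for every block $S$ of $\Pi$ and every state. Form $\Pi^+$ from $\Pi$ by merging any two blocks which are joined by a positive entry of some $\Pi$-balanced table. Let $\Pi_0$ be the partition into singletons, and let $\Pi_{k+1}=\Pi_k^+$. The *depth* of the network is

$$\kappa=\sup\{k:\ \Pi_k\text{ has at least two blocks}\}.$$

Either $\kappa\le q-2$, or the merging stops at a nontrivial partition and $\kappa=\infty$. Put $\nu=1-2^{-\kappa}$, with $\nu=1$ if $\kappa=\infty$.

**Lemma 3.1.** *For every partition $\Pi$ and every table $w$,*

$$Ef^{\Pi^+}(w)\le C\sum_{S\in\Pi}E|d(w)1_S|.$$

**Proof.** We use Hoffman's bound [13] in the following form. For each matrix $H$ there is a $C$ such that every $w\ge0$ is within $C|Hw|$ of the cone $\{v\ge0:Hv=0\}$. Let $Hw$ list the numbers $d(w)1_S$ for all blocks and states. The cone consists of the $\Pi$-balanced tables, and the linear functional $Ef^{\Pi^+}$ vanishes on it. Since each state has positive probability, the bound follows. Q.E.D.

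**Theorem 3.1.** *Assume* (C3.1).

(a) *Every memoryless rule satisfies $T\ge c(\Delta+\epsilon)^{-\nu}$.*

(b) *For each $\delta\in(0,1]$ there is a constant table for which $\Delta\le C\delta$ and $T\le C\delta^{-\nu}$ for all $\epsilon$, with $C$ independent of $\delta$.*

*Consequently, the infimum of $\mathcal E$ over memoryless rules lies between two positive multiples of $\epsilon^{1/(2-2^{-\kappa})}$.*

**Proof. Part 1.** We first show that the imbalance of a slowly mixing block must be very small. Fix a memoryless rule, a partition $\Pi$ and a block $S$. Put $x=1_S$, $F=Ef_0^\Pi$ and $s_n=z_nx$. By (2.3),

$$s_0/\rho=s_1+\Theta,\qquad \Theta=d_0x+z_1(P_0-I)x.\tag{3.1}$$

The $P_n$ are i.i.d., so $s_0$ and $s_1$ have the same law, and $z_1$ is independent of $P_0$. Also $|(P_0-I)x|\le f_0^\Pi\le q$. Taking means in (3.1) and using (2.4) gives

$$|Ed_0x|\le C\sqrt\Delta\,(F+\epsilon).$$

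Taking mean squares then gives

$$E\Theta^2=(\rho^{-2}-1)Es_0^2-2(Es_1)(Ed_0x)-2E(s_1z_1)\,E(P_0-I)x\le C\Delta(F+\epsilon).$$

By independence, $E(z_1(P_0-I)x)^2\le C\Delta F$. Therefore

$$E(d_01_S)^2\le C\Delta(F+\epsilon).\tag{3.2}$$

**Part 2.** Let $F_k=Ef_0^{\Pi_k}+\epsilon$. Apply Lemma 3.1 conditionally on the table, and use (3.2). Since $\epsilon^2\le(\Delta+\epsilon)F_k$, we obtain

$$F_{k+1}\le C\sqrt{(\Delta+\epsilon)F_k},\qquad F_0\le q+1.$$

If $\kappa<\infty$, induction yields $F_\kappa\le C(\Delta+\epsilon)^\nu$. If $\kappa=\infty$, then $\Pi_{k+1}=\Pi_k$ for some $k$, and for this $k$ we get $F_k\le C(\Delta+\epsilon)$. In both cases Lemma 2.2 gives (a).

**Part 3.** The construction uses an elementary fact. On a strongly connected directed graph, every vector with zero sum can be written as $\sum a_{ij}(e_j-e_i)$, with $a_{ij}>0$ on every arc. To see this, route the vector along paths and add a cycle through each arc. Note also that any nonnegative mean weights on the arcs of $G$ are realized by some table.

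Suppose that $\kappa<\infty$. For $k\le\kappa$, take a $\Pi_k$-balanced table of maximal support. One exists because sums of balanced tables are balanced. Its mean weights form a circulation once the blocks of $\Pi_k$ are contracted, and each arc in the support of a circulation lies on a directed cycle of that support. By induction on $k$, every block of every $\Pi_k$ induces a strongly connected subgraph of $G$.

The mean imbalance of the chosen table sums to zero on each block of $\Pi_k$. We can therefore cancel it by adding positive weights on all the arcs inside these blocks. The resulting table $w^k$ is still $\Pi_k$-balanced, and $Ed(w^k)=0$.

Let $\mathcal H_k$ be the space of vectors which are constant on the blocks of $\Pi_k$. The quadratic form

$$D_k(x)=\sum_{i\ne j} Ew^k_{ij}\,(x_i-x_j)^2$$

has null space $\mathcal H_{k+1}$, while $d(w^k)$ annihilates $\mathcal H_k$. Hence, in every state,

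$$d(w^0)=0,\qquad (d(w^k)x)^2\le CD_{k-1}(x)\quad(1\le k\le\kappa).$$

Also $D_\kappa(x)\ge c|(I-J)x|^2$.

Put $t_k=\delta^{1-2^{-k}}$, so that $t_k^2=\delta t_{k-1}$. Use the table $w=c_0\sum_{k\le\kappa}t_kw^k$, where the constant $c_0$ keeps all row sums at most $1/2$. With $D(x)=\sum Ew_{ij}(x_i-x_j)^2$, we have

$$Ed(w)=0,\qquad E(d(w)x)^2\le C\delta D(x),\qquad D(x)\ge c\delta^\nu|(I-J)x|^2.\tag{3.3}$$

If $\kappa=\infty$, take instead $w=c_0\delta w^*$, where the mean weights of $w^*$ form a positive circulation on $G$. Then (3.3) holds with $\nu=1$.

**Part 4.** Since $Ed(w)=0$, we have $2x'E(P_0-I)x=-D(x)$. Schwarz' inequality and the bound on the row sums give $E|(P_0-I)x|^2\le D(x)/2$. Thus $E|P_0x|^2\le|x|^2-D(x)/2$, and so

$$\sum_{l\ge0}ED(\Phi_{0,l}x)\le2|x|^2.$$

Take $x=e_1,\dots,e_q$. The last inequality in (3.3) gives $T\le C\delta^{-\nu}$. The sequence $\mathbf 1'\Phi_{0,l}x$ is a martingale with increments $d_l\Phi_{0,l}x$. By (3.3) its variance is at most $C\delta|x|^2$. Hence $\Delta\le C\delta$, which proves (b).

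Finally, (a) and (2.2) give $\mathcal E\ge c\epsilon\,\mathcal E^{-\nu}$. The choice $\delta=\epsilon^{1/(1+\nu)}$ in (b) gives the matching upper bound. Q.E.D.

In both of the following examples, a signal reveals only whom the processor hears.

**Example 1: every finite depth occurs.** Let the state be uniform on $\{2,\dots,q\}$. In state $j$, processor $j$ hears $j-1$, and processor $1$ hears $j$. A table consists of the corresponding weights $\alpha_j,\beta_j$. The imbalance in state $j$ is

$$\alpha_j(e_{j-1}-e_j)'+\beta_j(e_j-e_1)'.$$

Let $\Pi$ consist of $\{1,\dots,m\}$ and singletons. Balance imposes nothing for $j\le m$. It requires $\alpha_{m+1}=\beta_{m+1}$, and $\alpha_j=\beta_j=0$ for $j>m+1$. So exactly one processor is absorbed at each step, and $\kappa=q-2$. For $q=2,3,4,5$ the optimal exponents are $1,\,2/3,\,4/7,\,8/15$.

**Example 2: independent losses.** Let the arcs of $G$ be present independently, with probabilities in $(0,1)$. Any signal of processor $i$ can occur while no other processor hears anything. In that state $d(w)e_i=-\sum_jw_{ij}$. Thus only the zero table is $\Pi_0$-balanced, $\kappa=\infty$, and the exponent is $1/2$.

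## 4. Weights With Memory: The Exponent 2/3

If $\kappa=0$, then (2.2) and Theorem 3.1 show that the infimum of $\mathcal E$ has order $\epsilon$ in all three classes. Memory removes the distinction among all the other depths.

**Theorem 4.1.** *Assume* (C3.1) *and $\kappa\ge1$.*

(a) *Every causal rule satisfies $T\ge c/(\sqrt\Delta+\epsilon)$.*

(b) *For each small $t>0$ there is a stationary unacknowledged rule for which $\Delta\le Ct^2$ and $T\le C/t$ for all $\epsilon$, with $C$ independent of $t$.*

*Consequently, the infimum of $\mathcal E$ over either class lies between two positive multiples of $\epsilon^{2/3}$.*

The construction keeps the accumulated imbalance from growing. We use weights $w_{ij}(n)=t\,u_{ij}(n)$, where the $u_{ij}(n)$ do not depend on $t$ or $\epsilon$ and satisfy two conditions.

**(C4.1)** The $u_{ij}(n)\ge0$ are bounded. There are row vectors $y_n$, with $y_n\mathbf 1=0$ and $E|y_n|^4<\infty$, such that $(u(n),y_n)$ is stationary and ergodic and

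$$\sum_{i\ne j}u_{ij}(n)(e_j-e_i)'=y_n-y_{n+1}.$$

**(C4.2)** There are $m$, $\beta>0$ and a strongly connected directed graph on the processors, on each of whose arcs

$$E\Big[\sum_{k=n}^{n+m-1}u_{ij}(k)\ \Big|\ u(k),\,k<n\Big]\ge\beta.$$

Write $P_n=I+tU_n$ and $\Phi_l=\Phi_{0,l}$.

**Lemma 4.1.** *Under* (C4.1) *and* (C4.2), *$\Delta\le Ct^2$ and $T\le C/t$ for small $t$ and all $\epsilon$.*

**Proof.** Let $\tau(\Phi)=\frac12\max_{i,k}\sum_j|\Phi(i,j)-\Phi(k,j)|$. We use three standard properties of this coefficient on stochastic matrices [14]. It is submultiplicative. It is at most $1-\min_i\Phi(i,j)$ for each $j$. Finally, $|y\Phi|\le C|y|\tau(\Phi)$ whenever $y\mathbf 1=0$.

Divide time into stretches of length $m\lceil1/t\rceil$. Over one stretch, the product of the smallest diagonal entries of the $P_n$ is at least a constant $a>0$. The total weight placed on a given arc $(i,j)$ of (C4.2) is at most $C$, and its conditional mean is at least $\beta$. So it exceeds $\beta/2$ with conditional probability at least $c$. On that event, the $(i,j)$ entry of the product over the stretch is at least $a\beta/2$.

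Choose a walk $i_0,\dots,i_r$ which visits every processor, with each $(i_k,i_{k-1})$ an arc. With conditional probability at least $c^r$, the above event occurs for these arcs in $r$ successive stretches. Column $i_0$ of the product over those stretches is then bounded below by a positive constant. It follows that

$$E\tau(\Phi_l)\le Ce^{-ctl}.\tag{4.1}$$

The rows of $I-J$ have zero sum, so $T\le C/t$.

Next, $\mathbf 1'U_k=y_k-y_{k+1}$ and $\Phi_{k+1}-\Phi_k=tU_k\Phi_k$. Summation by parts gives

$$\frac{\mathbf 1'\Phi_l-\mathbf 1'}t=y_0-y_l\Phi_l+t\sum_{k<l}y_{k+1}U_k\Phi_k.\tag{4.2}$$

Both $y_k$ and $y_{k+1}U_k$ have zero sum. Hölder's inequality, $\tau\le1$ and (4.1) give

$$\|y_k\Phi_k\|_{L^2}+\|y_{k+1}U_k\Phi_k\|_{L^2}\le Ce^{-ctk}.\tag{4.3}$$

Thus (4.2) is bounded in $L^2$, uniformly in $l$ and $t$, and $\Delta\le Ct^2$. Q.E.D.

**Proof of Theorem 4.1.** Since $\omega_n$ is independent of $\mathcal F_n$, Lemma 3.1 applies conditionally on $\mathcal F_n$. With (2.4), it gives $\langle f_n^{\Pi_1}\rangle\le C\|d\|\le C\sqrt\Delta$. The partition $\Pi_1$ is nontrivial, so Lemma 2.2 yields (a).

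For (b), fix a positive circulation $\bar u_{ij}$ on $G$. Let $\eta_{ij}(n)$ indicate that $i$ hears $j$ at time $n$. Fix $K$ with $K\,E\eta_{ij}(n)>1$ on all arcs. Processor $i$ keeps a counter for each incoming link and sets

$$Q_{ij}(n+1)=\big(Q_{ij}(n)+1-K\eta_{ij}(n)\big)^+,\qquad u_{ij}(n)=\bar u_{ij}\,\eta_{ij}(n)\min\{Q_{ij}(n)+1,K\}.\tag{4.4}$$

Thus credit accrues at unit rate and is spent when a message arrives. We use the stationary solution of this queueing recursion [15],

$$Q_{ij}(n)=\sup_{l\ge0}\sum_{k=n-l}^{n-1}\big(1-K\eta_{ij}(k)\big).\tag{4.5}$$

It is the maximum of a random walk with bounded steps and negative mean, and so has all moments. The counters are jointly ergodic, being stationary functions of an i.i.d. sequence.

We have $u_{ij}(n)=\bar u_{ij}\,(1+Q_{ij}(n)-Q_{ij}(n+1))$. As $\bar u$ is a circulation, (C4.1) holds with $y_n=\sum\bar u_{ij}Q_{ij}(n)(e_j-e_i)'$. Condition (C4.2) holds with $m=1$, because $u_{ij}\ge\bar u_{ij}\eta_{ij}$. Lemma 4.1 gives (b).

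By (a) and (2.2), $\mathcal E\ge c\epsilon/\sqrt{\mathcal E}$. The choice $t=\epsilon^{1/3}$ gives the matching upper bound. Q.E.D.

## 5. Exact Constants: Some Special Cases

We consider four design problems. In the first three, a signal reveals only whom the processor hears.

(i) There are two processors. Each hears the other with probability $p\in(0,1)$, independently. All causal rules are allowed.

(ii) The network is as in (i), but only unacknowledged rules are allowed.

(iii) At each time one processor $j_n$, chosen uniformly and independently, is heard by all the others. All causal rules are allowed.

(iv) The schedule can also be chosen. Any sequence of weights independent of the noise is allowed, provided that at each time the nonzero weights lie in a single column $j_n$.

Cases (i) and (ii) have the link statistics used for Table 1 of [1]. Case (iv) contains the alternating schemes of its Table 2.

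**Theorem 5.1.** *In each case, with $p$ and $q$ fixed,*

$$\lim_{\epsilon\to0}\epsilon^{-2/3}\inf\mathcal E=\Gamma(\gamma):=3\left(\frac{(q-1)^4}{4q\gamma}\right)^{1/3},$$

*where $\gamma$ is given in Table 1.*

| Case | $\gamma$ | $\Gamma(\gamma)$ |
|---|---|---|
| (i) | $2p^2/(1-p^2)$ | $\frac32\big((1-p^2)/(2p^2)\big)^{1/3}$ |
| (ii) | $p^2/(1-p)$ | $\frac32\big((1-p)/p^2\big)^{1/3}$ |
| (iii) | $(q-1)/q$ | $3(q-1)/4^{1/3}$ |
| (iv) | $2$ | $\frac32\big((q-1)^4/q\big)^{1/3}$ |

*Table 1. The optimal constants.*

The proof uses three lemmas. Let $f_n=\sum_{i\ne j}w_{ij}(n)$, and note that

$$\Gamma(\gamma)=\min_{s>0}\Big[\frac{s^2}{q\gamma}+\frac{(q-1)^2}s\Big].\tag{5.1}$$

**Lemma 5.1.** *Assume* (C4.1) *and* (C4.2), *and let the law of $(u,y)$ be invariant under permutations of the processors. Put $F=E\sum u_{ij}(0)$, and suppose that $\gamma=F^2/E|y_0|^2$ is finite. If $t$ is a suitable multiple of $\epsilon^{1/3}$, then $\epsilon^{-2/3}\mathcal E\to\Gamma(\gamma)$.*

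**Proof.** Let $\Xi_k$ be a stationary, ergodic, square integrable sequence of matrices or row vectors with mean zero. We claim that, for fixed $L$,

$$\max_{l\le L/t}\Big\|t\sum_{k<l}\Xi_k\Phi_k\Big\|_{L^2}\to0\qquad(t\to0).\tag{5.2}$$

Split the sum into groups of $N$ terms. Within a group $\Phi_k$ changes by at most $CtN$. Hence the norm is at most

$$CL\Big\|N^{-1}\sum_{k<N}\Xi_k\Big\|_{L^2}+C(L+1)tN.$$

Let $t\to0$ and then $N\to\infty$. The mean ergodic theorem gives (5.2).

By symmetry, $\bar U=EU_0=F(J-I)/(q-1)$. Apply (5.2) with $\Xi_k=U_k-\bar U$, and then Gronwall's inequality. This shows that $\Phi_l-(I+t\bar U)^l\to0$ in $L^2$, uniformly for $l\le L/t$. The remaining terms of $T$ are controlled by (4.1). Since $\epsilon/t\to0$,

$$tT\to\int_0^\infty e^{-2Fx/(q-1)}dx=\frac{q-1}{2F}.$$

The vector $Ey_1U_0$ has equal entries and zero sum, so it vanishes. By (5.2) and (4.3), the last term of (4.2) tends to zero in $L^2$, uniformly in $l$. Also

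$$h\sum_l\rho^lE|y_l\Phi_l|^2\le Ch/t\to0.$$

Hence $\Delta/t^2\to E|y_0|^2/q$. Now take $tF=s\epsilon^{1/3}$, where $s$ minimizes (5.1). Q.E.D.

In the next two lemmas we consider a family of weights, with $\epsilon\to0$, such that

$$\mathcal E=O(\epsilon^{2/3}),\qquad\|f\|\le C\|z\|.\tag{5.3}$$

By (2.4), $\|f\|$ and $\|z\|$ are then $O(\epsilon^{1/3})$.

**Lemma 5.2.** *If* (5.3) *holds and $\langle f_n\rangle\le(\sqrt\gamma+o(1))\|z\|$, then $\liminf\epsilon^{-2/3}\mathcal E\ge\Gamma(\gamma)$.*

**Proof.** We first show that $\det P_n\ge1-f_n$. Given $P_n$, choose independent indices $\pi(i)$ whose laws are its rows. By multilinearity, $\det P_n$ is the mean determinant of the matrix with rows $e'_{\pi(i)}$. That determinant is $1$ if $\pi$ moves no index, is $0$ if it moves exactly one, and is always at least $-1$. So it is at least one minus the number of moved indices, and this number has mean $f_n$.

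Since $\Phi_{n,l}\mathbf 1=\mathbf 1$, the restriction of $(I-J)\Phi_{n,l}$ to $\mathbf 1^\perp$ has determinant $\det\Phi_{n,l}$. Put $a=2/(q-1)$. The arithmetic-geometric mean inequality for the squared singular values gives

$$\frac{|(I-J)\Phi_{n,l}|^2}{q-1}\ge\prod_k\big((1-f_k)^+\big)^a\ge\exp\Big(-a\sum_kf_k\Big)-C\sum_kf_k^2,$$

where $n\le k<n+l$. The last step uses $0\le e^{-af}-((1-f)^+)^a\le Cf^2$. By Jensen's inequality,

$$T\ge\sum_{l\le L\epsilon^{-1/3}}\rho^l\big(e^{-al\langle f_n\rangle}-Cl\|f\|^2\big).\tag{5.4}$$

Pass to a subsequence which realizes the lower limit and on which $\epsilon^{-1/3}\sqrt\gamma\,\|z\|\to s$. By (2.4), $\liminf\epsilon^{-2/3}\Delta\ge s^2/(q\gamma)$. The subtracted terms in (5.4) have sum $O(L^2)$. Therefore

$$\liminf\epsilon^{1/3}T\ge\int_0^Le^{-asx}dx$$

for every $L$. By (5.3) this forces $s>0$. Let $L\to\infty$ and use (2.1) and (5.1). Q.E.D.

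Under (5.3), equation (2.3) can be written as

$$d_n=z_n-z_{n+1}+r_n,\qquad\langle|r_n|\rangle\le C\|z\|(\epsilon+\|f\|)=o(1)\|z\|.\tag{5.5}$$

The vector $z_n$ depends on future weights. The next lemma shows that causality can nevertheless be exploited.

**Lemma 5.3.** *Assume* (C3.1) *and* (5.3), *and let the rules be causal. Let $v_n=v(\omega_n,\omega_{n-1},\dots)$ be square integrable column vectors, not depending on $\epsilon$. Put $\psi_n=v_n-E[v_{n+1}|\mathcal F_{n+1}]$. Then*

$$\langle d_nv_n\rangle\le(\|\psi\|+o(1))\|z\|.$$

**Proof.** Since $\|d\|\le C\|z\|$, an $L^2$ approximation lets us suppose that $v$ is bounded. Define the martingale differences $\chi_n=v_n-E[v_n|\mathcal F_n]$. By (5.5) and shift invariance,

$$\langle d_nv_n\rangle=\langle z_n(v_n-v_{n-1})\rangle+o(1)\|z\|=\langle z_n\chi_n\rangle-\langle z_n\psi_{n-1}\rangle+o(1)\|z\|.$$

It remains to show that $\langle z_n\chi_n\rangle=o(1)\|z\|$. By causality, $Ed_k\chi_{n+l}=0$ for $k<n+l$. Summing (5.5), we get for each fixed $l$

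$$\langle z_n\chi_{n+l}\rangle=\langle z_{n+l}\chi_{n+l}\rangle+o(1)\|z\|=\langle z_n\chi_n\rangle+o(1)\|z\|.$$

Average over $0\le l<N$. As the $\chi_n$ are orthogonal,

$$|\langle z_n\chi_n\rangle|\le\big(N^{-1/2}\|\chi\|+o(1)\big)\|z\|.$$

Since $N$ is arbitrary, the lemma follows. Q.E.D.

**Proof of Theorem 5.1. Part 1.** For the lower bounds we may suppose that $\mathcal E=O(\epsilon^{2/3})$. We check the rest of (5.3). In (iii) and (iv), $f_n=d_ne_{j_n}$, and (2.4) applies.

In (i) and (ii), let $\eta_n^i$ indicate that processor $i$ hears the other. Then $w_{12}(n)$ and $w_{21}(n)$ are $\mathcal F_n$-measurable multiples of $\eta_n^1$ and $\eta_n^2$. Hence

$$\operatorname{var}(w_{12}-w_{21}\mid\mathcal F_n)=(1-p)\,E[w_{12}^2+w_{21}^2\mid\mathcal F_n].$$

Since $d_n=(w_{21}-w_{12})(1,-1)$, we again have $\|f\|\le C\|d\|\le C\|z\|$.

In these two cases we will take $v_n=\frac12V_n(-1,1)'$ for a scalar process $V_n$, so that $d_nv_n=(w_{12}-w_{21})V_n$.

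**Part 2. Case (i).** Define

$$u_{12}(n)=\eta_n^1\Big(1-\frac{Y_n}{1+p}\Big),\qquad u_{21}(n)=\eta_n^2\Big(1+\frac{Y_n}{1+p}\Big),\qquad Y_{n+1}=Y_n+u_{12}(n)-u_{21}(n).$$

Put $\lambda=(1-p)/(1+p)$. The four possible maps $Y_n\mapsto Y_{n+1}$ are

$$Y,\qquad \frac{pY}{1+p}+1,\qquad\frac{pY}{1+p}-1,\qquad-\lambda Y.$$

They preserve the interval $[-1-p,1+p]$, and all but the first are strict contractions. Backward iteration therefore gives a stationary solution in this interval, which is a function of the past states. In particular, the weights are nonnegative and bounded.

Direct calculation gives

$$E[Y_{n+1}|\mathcal F_n]=\lambda Y_n,\qquad E[Y_{n+1}^2|\mathcal F_n]=\lambda Y_n^2+2p(1-p).$$

Thus $EY_n=0$ and $EY_n^2=1-p^2$. Condition (C4.1) holds with $y_n=Y_n(1,-1)$. Condition (C4.2) holds with $m=2$ and $\beta=p(1-\lambda)$. We have $F=2p$ and $E|y_0|^2=2(1-p^2)$, so Lemma 5.1 gives the upper bound.

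For the lower bound, take $V_n=Y_{n+1}/(1-p)$. The recursion gives

$$E[V_n|\mathcal F_n,\eta_n^1=1]=1,\qquad E[V_n|\mathcal F_n,\eta_n^2=1]=-1.$$

Hence $\langle d_nv_n\rangle=\langle f_n\rangle$ for every causal rule. Also $\psi_n=(1-\lambda)v_n$, so

$$\|\psi\|^2=\tfrac12(1-\lambda)^2\,\frac{1+p}{1-p}=\frac{2p^2}{1-p^2}.$$

Lemmas 5.3 and 5.2 complete this case.

**Part 3. Case (ii).** Let $R_n^i$ be the number of consecutive zeros of $\eta^i$ immediately before time $n$. Its mean is $(1-p)/p$ and its variance is $(1-p)/p^2$.

Use the rule (4.4) with $\bar u_{12}=\bar u_{21}=1$. Then $F=2$ and $E|y_0|^2=4\operatorname{var}Q_{12}(0)$. As $K\to\infty$, (4.5) shows that $Q_{12}(0)$ decreases to $R_0^1$. By dominated convergence, $F^2/E|y_0|^2\to p^2/(1-p)$. Apply Lemma 5.1 for fixed $K$, and then let $K\to\infty$. This gives the upper bound.

For the lower bound, take

$$V_n=\frac p{1-p}\,(R^2_{n+1}-R^1_{n+1}).$$

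If $w_{12}(n)>0$, then $R_{n+1}^1=0$. For an unacknowledged rule, $w_{12}(n)$ is independent of $R_{n+1}^2$. Thus $Ew_{12}(n)V_n=Ew_{12}(n)$, and similarly $Ew_{21}(n)V_n=-Ew_{21}(n)$. Again $\langle d_nv_n\rangle=\langle f_n\rangle$.

Here $E[V_{n+1}|\mathcal F_{n+1}]=(1-p)V_n$, so $\psi_n=pv_n$ and $\|\psi\|^2=p^2/(1-p)$. Lemmas 5.3 and 5.2 apply.

**Part 4. Case (iii).** Let only the previous transmitter use the current message. That is, put $u_{j_{n-1}j_n}(n)=1$ if $j_{n-1}\ne j_n$, and let all other weights be zero. Condition (C4.1) holds with $y_n=(\mathbf 1/q-e_{j_{n-1}})'$, and (C4.2) holds with $m=2$. Since $F=E|y_0|^2=(q-1)/q$, Lemma 5.1 gives the upper bound.

For the lower bound, take $v_n=e_{j_n}-\mathbf 1/q$. Then $d_nv_n=f_n$, $\psi_n=v_n$ and $\|\psi\|^2=(q-1)/q$. Lemmas 5.3 and 5.2 apply once more.

**Part 5. Case (iv).** By (5.5),

$$f_n=d_ne_{j_n}\le\max_iz_ne_i-\min_iz_{n+1}e_i+|r_n|.$$

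The range of the entries of a vector is at most $\sqrt2$ times its norm. Shift invariance therefore gives $\langle f_n\rangle\le(\sqrt2+o(1))\|z\|$, and Lemma 5.2 gives the lower bound. Causality was not used.

For the upper bound, draw in advance a stationary Markov chain $j_n$ which always jumps to a uniformly chosen different processor. Let the previous and the next transmitter use the current message:

$$u_{ij_n}(n)=1\{i=j_{n-1}\}+1\{i=j_{n+1}\}.$$

Condition (C4.1) holds with $y_n=(e_{j_n}-e_{j_{n-1}})'$, and (C4.2) holds with $m=3$. Here $F=E|y_0|^2=2$, and Lemma 5.1 applies. Q.E.D.

## 6. Discussion and Comparison

Table 2 collects the orders obtained under (C3.1). By Lemma 2.1, the entries for $\kappa\ge1$ are also the orders of the least relative excess error of the nonlinear algorithm (1.1). The constants of Table 1 carry over in the same way.

| Depth $\kappa$ | $0$ | $1$ | $2$ | $3$ | $\cdots$ | $\infty$ |
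|---|---|---|---|---|---|---|
| Memoryless | $\epsilon$ | $\epsilon^{2/3}$ | $\epsilon^{4/7}$ | $\epsilon^{8/15}$ | $\cdots$ | $\epsilon^{1/2}$ |
| Unacknowledged or causal | $\epsilon$ | $\epsilon^{2/3}$ | $\epsilon^{2/3}$ | $\epsilon^{2/3}$ | $\cdots$ | $\epsilon^{2/3}$ |

*Table 2. The order of $\inf\mathcal E$.*

**The variance ratio.** Fix stationary weights which do not depend on $\epsilon$, and suppose that

$$T_0=\frac1{q-1}\sum_{l\ge0}E|(I-J)\Phi_{0,l}|^2<\infty.$$

In each column of $\Phi_{0,l}$, the largest entry is nonincreasing in $l$ and the smallest is nondecreasing. Their difference tends to zero with probability one. So $\Phi_{0,l}\to\mathbf 1\phi$ for a random row $\phi$. As $\epsilon\to0$, we get $T\to T_0$ and

$$\Delta\to\Delta_0=q\sum_iE\phi_i^2-1.$$

This is the excess over one of the ratio in [1, (6.18)]. For $\kappa\ge1$, Theorems 3.1 and 4.1 give

$$\Delta_0\ge c\,T_0^{-1/\nu}\quad\text{(memoryless rules)},\qquad\Delta_0\ge c\,T_0^{-2}\quad\text{(causal rules)}.$$

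Our constructions attain both orders. These inequalities are a precise form of the trade-off suggested in [1]. With independent losses, for example, memory improves the best excess variance from order $1/T_0$ to order $1/T_0^2$, and no causal rule does better.

**Replies and acknowledgements.** The advice in [1] to reply promptly agrees with the optimal rules of Section 5. In the schedule for case (iv), each processor listens just before and just after it transmits. For $q=2$ this is strict alternation. Acknowledgements are worth little for two processors with lossy links: by Table 1, they multiply the optimal constant by $((1+p)/2)^{1/3}$, which exceeds $0.79$.

**Scope.** The network is fixed as $\epsilon\to0$, and the constants in Sections 3 and 4 depend on it. Weights which depend on the observations, unequal gains, and processors with different mean fields are not covered.

## Appendix. Proof of Lemma 2.1

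Condition on $\{A_n\}$. By (C1.2), we may treat these matrices as deterministic. All the bounds below are uniform in them.

Write $X^i_{n+1}=Y+\epsilon\zeta$, where $\zeta=\zeta(X_n^i,\xi_n^i)$. Since $g(x)/x\in[-M,-\mu]$ and $A_n(i,i)\ge M\epsilon$,

$$|Y|\le\sum_j\big(A_n(i,j)-\epsilon\mu\,1\{i=j\}\big)|X_n^j|,$$

with nonnegative coefficients. Since $EY^3\zeta=0$,

$$E(Y+\epsilon\zeta)^4\le EY^4+8\epsilon^2EY^2\zeta^2+3\epsilon^4E\zeta^4\le\big(\|Y\|_{L^4}^2+4\epsilon^2\|\zeta\|_{L^4}^2\big)^2.$$

Thus $a_n=\max_i\|X_n^i\|_{L^4}^2$ satisfies

$$a_{n+1}\le(1-\epsilon\mu)^2a_n+C\epsilon^2(1+a_n).$$

For small $\epsilon$ and large $n$, it follows that $E|X_n|^4\le C\epsilon^2$.

Now write

$$X_{n+1}=(1-\epsilon)P_nX_n+\epsilon\tilde g(X_n)+\epsilon\zeta_n,\tag{A.1}$$

where $\tilde g(x)=g(x)+x$ acts on each coordinate. We have

$$|\tilde g(x)|\le C\min(|x|,x^2),\qquad\tilde g(x)=\tfrac12g''(0)x^2+O(|x|^3).$$

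Given the past, the coordinates of $\zeta_n$ are independent and have mean zero.

Let $m_k(n)$ be the largest absolute value of a mixed moment $EX_n^{i_1}\cdots X_n^{i_k}$. Multiplication by a stochastic matrix does not increase this quantity. For large $n$, (A.1) gives

$$m_1(n+1)\le(1-\epsilon)m_1(n)+C\epsilon^2,$$

so eventually $m_1(n)\le C\epsilon$.

Next expand a third moment of (A.1). Terms with exactly one noise factor vanish. Terms with two noise factors and one linear factor are $\epsilon^2O(m_1(n)+\epsilon)$. Apart from the purely linear term, all the others are $O(\epsilon^3)$ by the fourth moment bound. Hence

$$m_3(n+1)\le(1-\epsilon)^3m_3(n)+C\epsilon^3,$$

and eventually $m_3(n)\le C\epsilon^2$.

These estimates give $EX_n^j\tilde g(X_n^i)=O(\epsilon^2)$ and $E\sigma^2(X_n^i)=\sigma^2(0)+O(\epsilon)$. So, for large $n$, the matrix $\Sigma_n=EX_nX_n'$ satisfies

$$\Sigma_{n+1}=\rho P_n\Sigma_nP_n'+\epsilon^2\sigma^2(0)I+O(\epsilon^3).$$

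The map $\Sigma\mapsto P_n\Sigma P_n'$ does not increase the largest absolute entry. The errors therefore accumulate to $O(\epsilon^2)$. Take traces, remove the conditioning and average over time:

$$\langle|X_n|^2\rangle=\epsilon^2\sigma^2(0)\sum_{l\ge0}\rho^l\langle|\Phi_{n,l}|^2\rangle+O(\epsilon^2).$$

For a stochastic matrix $\Phi$, orthogonality gives

$$|\Phi|^2=1+|\mathbf 1'\Phi-\mathbf 1'|^2/q+|(I-J)\Phi|^2.$$

Hence

$$\langle|X_n|^2/q\rangle=\frac{\epsilon^2\sigma^2(0)}{qh}(1+\mathcal E)+O(\epsilon^2).$$

The same calculation for (1.2) gives $\langle Z_n^2\rangle=\epsilon^2\sigma^2(0)/(qh)+O(\epsilon^2)$. Since $\epsilon\le h\le2\epsilon$ and $\mathcal E\le q-1$, division yields the lemma. If $b(x,\xi)=-x+\xi$, both second moment recursions are exact. Q.E.D.
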